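\documentclass{article}

\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\AAA}{{\mathcal A}}
\newcommand{\DA}{\partial \mathcal{A}}
\newcommand{\DAM}{\left[\DA\right]_{-}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\Nn}{{\mathcal N}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\ee}{\varepsilon}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\co}{\mathsf{co}}
\newcommand{\Int}{\mathsf{int}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\meas}{\mathsf{meas}}
\newcommand{\tg}{\tilde{g}}
\DeclareMathOperator*{\esup}{ess\,sup}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{\textbf{The barrier equation for nonregular mixed constraints, and a partial converse}}
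\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Esterhuizen and L\'evine derived a minimum principle for the curves that form the \emph{barrier} of the \emph{admissible set} of a control system with mixed constraints. Their rank assumption fails wherever these curves reach the boundary of the constraint set. We prove a barrier equation for $C^1$ data and a compact convex input set, with no rank assumption and no other convexity. It holds for every measurable admissible control issued from the barrier, isolated trajectories included, as long as no critical point of the constraints is met. The adjoint is continued through contacts with the boundary of the constraint set and, if necessary, restarted from zero at \emph{bottlenecks} of the admissible set. This process either goes on for all time or ends with an outward direction of the adjoint. Examples show that only this direction can be prescribed, and that restarts cannot be avoided. Conversely, an admissible curve with a single such adjoint, ending in finite time, starts on the boundary of the admissible set in two cases: for short arcs, under a Legendre-type condition on $C^2$ data, and for arcs of any length, if the dynamics are affine and the constraints jointly convex.
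\end{abstract}

\paragraph{Keywords} barrier, admissible set, nonregular mixed constraints, minimum principle, sufficient conditions.

\section{Introduction}

This paper continues the study by Esterhuizen and L\'evine \cite{EL} of the \emph{admissible set} of a nonlinear system with \emph{mixed constraints} $g_i(x,u)\le 0$, $u\in U$. This is the set of initial states from which the constraints can be respected forever. With $\tg(x)=\min_{u\in U}\max_i g_i(x,u)$, the \emph{barrier} is the part of its boundary where $\tg<0$. Theorem 5.1 of \cite{EL}, which extends the result of De Don\'a and L\'evine \cite{DL} on pure state constraints, states that a curve on the barrier obeys a minimum principle, and that its adjoint is a generalised gradient of $\tg$ at the point where the curve reaches $G_0=\{\tg=0\}$. See \cite{ELpend} for an application and \cite{ELsurvey} for a survey.

Besides convexity, that theorem requires the control to be piecewise continuous, the curve to lie in the closure of the interior of the admissible set, and the $u$-gradients of the active constraints to be independent. All three restrictions are raised as open questions in \cite{EL}. The third is the most serious, since it fails at every point of $G_0$, which is where the final condition is to be read. It is also observed there that the conditions are not sufficient.

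Away from $G_0$ the situation is essentially understood. Semi-permeability goes back to Isaacs \cite{Isaacs} and, for Lipschitz differential inclusions, to Quincampoix \cite{Q}. Maximum principles for regular mixed constraints allow measurable controls \cite{CdP}. For nonregular constraints, the closest work is the local minimum principle of Dubovitskii and Milyutin, presented by Dmitruk and Osmolovskii \cite{DO}, from which we take the form of our multipliers. That principle concerns optimal processes on a finite horizon and allows the adjoint to vanish on whole intervals. Becerril and Cortez \cite{BC} exclude degenerate multipliers, for one constraint, under additional hypotheses. For barriers one needs an adjoint that is nonzero along the curve, together with its behaviour at the end of the curve.

We obtain the following results.
\begin{itemize}
\item We prove a barrier equation (Theorem~\ref{main}) assuming only that the data are $C^1$ and that $U$ is compact and convex. The three restrictions above disappear. The curve is followed past its first contact with $G_0$, and past the \emph{bottlenecks} of the admissible set, where the adjoint may blow up and is then replaced by one starting from zero. The description stops only at an outward final condition or at a critical point of the constraints.
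\item We correct the final condition. If the rank assumption is imposed only before the endpoint, as in the examples of \cite{EL}, the condition stated there can fail in three ways. The adjoint may tend to zero, it may blow up with the opposite sign, and the barrier may be transversal to a smooth $G_0$ (Section~\ref{sec:ex}).
\item We prove a converse (Theorem~\ref{conv}). It holds for short terminal arcs under a pointwise Legendre-type condition that allows the rank to drop, and for finite arcs of any length if the dynamics are affine and the constraints jointly convex. For curves that enter the interior of the admissible set (within a short time, in the first case) the barrier equation is then necessary and sufficient (Corollary~\ref{iff}).
\end{itemize}

Section~\ref{sec:sys} presents the system and the assumptions. Section~\ref{sec:bd} introduces bottlenecks and multipliers, and studies the adjoint near a contact. The barrier equation is proved in Section~\ref{sec:main} and the converse in Section~\ref{sec:conv}. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}. Appendix~\ref{app:comp} contains a compactness lemma and Appendix~\ref{app:mp} a minimum principle on a finite horizon.

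\section{Control Systems with Nonregular Mixed Constraints}\label{sec:sys}

We consider the system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad u(t)\in U,\qquad g(x(t),u(t))\preceq 0\quad\text{for a.e. }t,
\end{equation}
where $x\in\RR^n$, $g=(g_1,\dots,g_p)$, and $\preceq$, $\prec$ are understood componentwise. A pair $(x,u)$ satisfying \eqref{sys} on an interval, with $u$ measurable and $x$ locally absolutely continuous, is \emph{feasible}. It is \emph{admissible} if the interval is $[0,\infty)$. We write $f_x,g_u,\dots$ for Jacobian matrices, $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm.

Throughout the paper we assume:
\begin{description}
\item[(H1)] $U\subset\RR^m$ is nonempty, compact and convex, and $f,g$ are $C^1$ on $\RR^n\times U_1$ for an open set $U_1\supset U$.
\end{description}
The next two assumptions are used only where stated.
\begin{description}
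\item[(H2)] Each $g_i$ is convex in $u$.
\item[(H3)] $f$ and $g$ are $C^2$, and $U=\{u:\gamma(u)\preceq0\}$, where $\gamma$ has finitely many convex $C^2$ components and $\gamma(u^\circ)\prec0$ for some $u^\circ$.
\end{description}

As in \cite{EL}, let $G$, $G_0$ and $G_-$ be the sets where $\tg\le0$, $\tg=0$ and $\tg<0$, and let $U(x)\triangleq\{u\in U:g(x,u)\preceq0\}$. Feasible curves stay in the closed set $G$. A constraint is \emph{pure} if it does not depend on $u$. For $x\in G$ we set
\[
U_-(x)\triangleq\{v\in U: g_i(x,v)<0\text{ for every $g_i$ that is not pure}\}\subset U(x).
\]
Given $u\in U(x)$, we consider two conditions on $(\lambda,\mu)\in\RR^n\times\RR^p_+$:
\begin{gather}
\mu^Tg(x,u)=0,\qquad \big(\lambda^Tf_u(x,u)+\mu^Tg_u(x,u)\big)(v-u)\ge0\quad\forall v\in U,\label{S}\\
\lambda^Tf(x,u)=0\le\lambda^Tf(x,v)\quad\forall v\in U_-(x).\label{M}
\end{gather}
The failure of regularity at $x$ is described by
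\[
\Xi(x)\triangleq\co\big\{g_x(x,u)^T\alpha:\ u\in U(x),\ \alpha\in\RR^p_+,\ |\alpha|_1=1,\ (0,\alpha)\text{ satisfies \eqref{S}}\big\}.
\]
These vectors correspond to the jump directions at phase points in \cite{DO}. The set $\Xi(x)$ is compact, convex and possibly empty. The map $\Xi$ is locally bounded and, by Carath\'eodory's theorem, has a closed graph. We put
\[
\Sigma\triangleq\{x\in G:\Xi(x)\ne\emptyset\},\qquad K(x)\triangleq\{0\}\cup\RR_+\Xi(x),
\]
and call $x$ \emph{critical} if $0\in\Xi(x)$. Both $\Sigma$ and the set of critical points are closed. If $x$ is not critical, $K(x)$ is a closed convex cone, whose nonzero elements we call \emph{outward}. The following standard facts relate these objects to those of \cite{EL}. Here $\partial\tg$ is Clarke's generalised gradient \cite{Clarke}.

\begin{lem}\label{basic}
Assume (H2). Then $\Sigma=G_0$, and $U(x)=\cl(U_-(x))$ for $x\in G_-$. If $z\in G_0$ and $U(z)=\{u^*\}$, then $\Xi(z)=\partial\tg(z)$ and
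\begin{equation}\label{sub}
\tg(x)\ge\xi^T(x-z)+o(|x-z|)\qquad\forall\xi\in\Xi(z).
\end{equation}
If, in addition, an admissible curve passes through $z$ at a positive time, then $\xi^Tf(z,u^*)=0$ for all $\xi\in\Xi(z)$.
\end{lem}

\begin{proof}
By the minimax theorem, $\alpha^Tg(x,u)$ has a saddle point $(u_x,\alpha_x)$ on the product of $U$ and the unit simplex, with value $\tg(x)$. The pairs $(u,\alpha)$ that define $\Xi(x)$ are exactly the saddle points of value $0$, so $\Sigma=G_0$. For $x\in G_-$, any point of $U(x)$ is approached from $U_-(x)$ along a segment issued from $u_x$.

For any choice of saddle points,
\[
\alpha_x^T\big(g(x',u_{x'})-g(x,u_{x'})\big)\le\tg(x')-\tg(x)\le\alpha_{x'}^T\big(g(x',u_x)-g(x,u_x)\big).
\]
If $U(z)=\{u^*\}$, then $u_x\to u^*$ as $x\to z$. The right inequality bounds the generalised directional derivative $\tg^0(z;h)$ by $\max_{\xi\in\Xi(z)}\xi^Th$, so $\partial\tg(z)\subset\Xi(z)$. The left one, with $x=z$, gives \eqref{sub} and hence the reverse inclusion. Finally, $U(x)$ shrinks to $u^*$ as $x\to z$, so a feasible curve is differentiable when it passes through $z$, with velocity $f(z,u^*)$. Apply \eqref{sub} along the curve on both sides of that time.
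\end{proof}

In particular, at every point of $G_0$ some $(0,\alpha)\neq0$ satisfies \eqref{S}. This is incompatible with the rank assumption (A4) of \cite{EL}.

\section{Boundary of the Admissible Set}\label{sec:bd}

\subsection{Normals and Bottlenecks}

The \emph{admissible set} $\AAA$ is the set of initial states of admissible pairs. It need not be closed. Admissible curves stay in $\AAA$, and a feasible arc that ends in $\AAA$ starts in $\AAA$. Boundaries and interiors are taken in $\RR^n$. The \emph{barrier} is
\[
\DAM\triangleq\DA\setminus\Sigma .
\]
Under (H2) this is $\DA\cap G_-$, as in \cite{EL}.

Recall from \cite[Section 2.4]{Clarke} that $e$ is \emph{hypertangent} to $\AAA$ at $x\in\AAA$ if $x'+se'\in\AAA$ for all $x'\in\AAA$ near $x$, all $e'$ near $e$ and all $s>0$ below a fixed threshold. Let $\TT(x)$ be the set of these vectors, and let
\[
\Nn(x)\triangleq\{\lambda\in\RR^n:\lambda^Te\le0\ \ \forall e\in\TT(x)\}.
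\]
Relative to $\AAA\times\RR^n$, the graph of $\TT$ is open and that of $\Nn$ is closed. We have $\Nn(x)=\{0\}$ on $\Int(\AAA)$. If $\TT(x)\ne\emptyset$, then $\Nn(x)$ is Clarke's normal cone.

\begin{defn}
A point $z\in\AAA$ is a \emph{bottleneck} if $-\xi\in\Nn(z)$ for some $\xi\in\Xi(z)$.
\end{defn}

Bottlenecks lie in $\Sigma$, form a relatively closed subset of $\AAA$, and include the critical points in $\AAA$. A point $z$ is not a bottleneck if some $e\in\TT(z)$ satisfies $\xi^Te<0$ for all $\xi\in\Xi(z)$. At a noncritical $z\in G_0$ where \eqref{sub} holds, every hypertangent has this property. Such a point is therefore a bottleneck exactly when $\AAA$ has no hypertangent there, as at the tip of a cusp.

\subsection{Multipliers}

\begin{defn}
A \emph{multiplier} on $[a,b]$ along an admissible pair $(\bar x,\bar u)$ consists of a bounded \emph{adjoint} $\lambda:[a,b]\to\RR^n$, a function $\mu\in L^1(a,b;\RR^p_+)$, a finite Borel measure $\sigma\ge0$ on $(a,b]$ and a Borel function $\xi$ with $\xi(t)\in\Xi(\bar x(t))$ $\sigma$-a.e., such that
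\begin{equation}\label{adj}
\lambda(s)-\lambda(t)=\int_s^t\big(f_x(\bar x,\bar u)^T\lambda+g_x(\bar x,\bar u)^T\mu\big)\,d\tau+\int_{(s,t]}\xi\,d\sigma
\end{equation}
for $a\le s\le t\le b$, and $(\lambda(t),\mu(t))$ satisfies \eqref{S} and \eqref{M} at $(\bar x(t),\bar u(t))$ for a.e.\ $t$.

The multiplier is \emph{exterior} if $\lambda(t)\in\Nn(\bar x(t))$ for all $t$. Its \emph{size} is $|\lambda(a)|+\int_a^b|\mu|_1+\sigma((a,b])$. A multiplier on $[a,b)$ is one whose restriction to each $[a,t]$, $t<b$, is a multiplier.
\end{defn}

The adjoint is right-continuous and of bounded variation. The measure $\sigma$ is carried by the times at which $\bar x(t)\in\Sigma$.

\subsection{Ultimate Tangentiality}

Near $\Sigma$ the ratio $|\mu|_1/|\lambda|$ need not be integrable, so Gronwall's lemma gives no control of the adjoint. The next estimate takes its place.

\begin{lem}\label{cone}
Let $z\in G$ be noncritical. There is $L>0$ with the following property. For every $\ee>0$ there is $\delta>0$ such that every multiplier on an interval $[s,t]$ with $t-s\le\delta$, along any admissible pair with $|\bar x-z|\le\delta$ on $[s,t]$, satisfies
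\begin{gather}
\sup_{[s,t]}|\lambda|+\int_s^t|\mu|_1+\sigma((s,t])\le L\big(|\lambda(s)|+|\lambda(t)|\big),\label{cone1}\\
\dist\big(\lambda(s)-\lambda(t),K(z)\big)\le\ee\big(|\lambda(s)|+|\lambda(t)|\big).\label{cone2}
\end{gather}
If $z\notin\Sigma$, then $\sigma=0$ and $|\mu|_1\le R|\lambda|$ while $\bar x$ is near $z$, for some constant $R$.
\end{lem}

\begin{proof}
Let $c=\frac12\min\{1,\dist(0,\Xi(z))\}$, and let $C\ge1$ be such that $|\xi|\le C-1$ on $\Xi(z)$. Take $0<\eta\le c$ with $\eta(1+C/c)\le\frac12$. Let $\Xi^\eta$ be the closed $\eta$-neighbourhood of $\Xi(z)$, which is convex, and empty if $z\notin\Sigma$.

There are $R,\delta>0$ such that $g_x(x,u)^T\mu/|\mu|_1\in\Xi^\eta$ whenever $|x-z|\le\delta$, $u\in U(x)$, and $(\lambda,\mu)$ satisfies \eqref{S} with $|\mu|_1>R|\lambda|$. Otherwise, dividing \eqref{S} by $|\mu|_1$ and passing to the limit would contradict the definition of $\Xi(z)$. Taking $\lambda=0$ gives $\Xi(x)\subset\Xi^\eta$. This proves the last assertion of the lemma.

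Let $E\subset[s,t]$ be the set where $|\mu|_1>R|\lambda|$, and put
\[
M=\int_E|\mu|_1+\sigma((s,t]),\qquad S=\sup_{[s,t]}|\lambda|,\qquad \Lambda=|\lambda(s)|+|\lambda(t)|.
\]
After decreasing $\delta$, we have
\[
\int_s^t|f_x^T\lambda|+\int_{[s,t]\setminus E}\big(|g_x^T\mu|+|\mu|_1\big)\le\eta S .
\]
By \eqref{adj} and convexity, $\lambda(s)-\lambda(t)$ is within $\eta S$ of $M\zeta$ for some $\zeta\in\Xi^\eta$ (or of $0$, if $M=0$). Since $c\le|\zeta|\le C$ on $\Xi^\eta$, we get
\[
cM\le\Lambda+\eta S,\qquad S\le\Lambda+CM+\eta S .
\]
Hence $S\le2(1+C/c)\Lambda$, and \eqref{cone1} follows with $L$ depending only on $c$ and $C$. The distance in \eqref{cone2} is at most $\eta(M+S)\le\eta L\Lambda$, so it suffices to take $\eta\le\ee/L$.
\end{proof}

\begin{cor}\label{ends}
Let $(\bar x,\bar u)$ be admissible, and suppose that $\bar x([0,T])$ contains no critical point. Consider a multiplier on $[0,T]$, a time $\tau\in(0,T]$, and $z=\bar x(\tau)$.
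\begin{enumerate}
\item[(a)] If $\lambda(\tau)=0$, then $\lambda(\tau-)\in K(z)$ and $\dist(\lambda(t),K(z))=o(|\lambda(t)|)$ as $t\uparrow\tau$.
\item[(b)] If $\tau=\inf\{t:\lambda(t)\ne0\}$, then $\lambda(\tau)\in-K(z)$ and $\dist(\lambda(t),-K(z))=o(|\lambda(t)|)$ as $t\downarrow\tau$. If the multiplier is also exterior, $z$ is a bottleneck.
\item[(c)] There is $\delta_0>0$, depending only on $\bar x$ and $T$, such that any multiplier on an interval $[s,t]\subset[0,T]$ with $t-s\le\delta_0$ and $\lambda(s)=\lambda(t)=0$ has $\lambda=0$, $\mu=0$ and $\sigma=0$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $\lambda(\tau-)-\lambda(\tau)\in K(z)$ by \eqref{adj}. The estimates follow from \eqref{cone2}, applied on $[t,\tau]$ in (a), and on $[s,t]$ with $s<\tau\le t$ in (b). In (b) there are times $t_k\ge\tau$ with $t_k\to\tau$ and $\lambda(t_k)\ne0$. For an exterior multiplier, a cluster point of $\lambda(t_k)/|\lambda(t_k)|$ is a unit vector in $(-K(z))\cap\Nn(z)$. Part (c) follows from \eqref{cone1} and the compactness of $[0,T]$.
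\end{proof}

\section{The Barrier Equation}\label{sec:main}

We can now state the main theorem. Its intervals need not be numbered in chronological order.

\begin{thm}\label{main}
Assume (H1), and let $(\bar x,\bar u)$ be any admissible pair with $\bar x(0)\in\DAM$. There exist $\bar t\in(0,\infty]$, finitely or countably many disjoint nonempty intervals $[a_j,b_j)\subset[0,\bar t)$ with $a_0=0$, and for each $j$ an exterior multiplier on $[0,b_j)$, with adjoint $\lambda^{(j)}$, such that the following hold.
\begin{enumerate}
\item[(i)] $\lambda^{(0)}$ vanishes nowhere on $[0,b_0)$. For $j\ne0$, $\lambda^{(j)}$ is zero on $[0,a_j)$, vanishes nowhere on $(a_j,b_j)$, and
\[
\lim_{t\downarrow a_j}\dist\Big(\frac{\lambda^{(j)}(t)}{|\lambda^{(j)}(t)|},\,-K(\bar x(a_j))\Big)=0 .
\]
\item[(ii)] If $t\in(0,\bar t)$ lies in no $(a_j,b_j)$, then $\bar x(t)$ is a bottleneck.
\item[(iii)] For $t<\bar t$, $\bar x(t)$ is a noncritical point of $\DA$. In particular, $\bar t<\infty$ if the curve meets $\Int(\AAA)$.
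\item[(iv)] If $\bar t<\infty$, then $z=\bar x(\bar t)\in\Sigma$. Unless $z$ is critical, $\bar t=b_j$ for some $j$, the corresponding multiplier extends to $[0,\bar t]$ with $\lambda^{(j)}(\bar t)=0$, and
\begin{equation}\label{final}
\lambda^{(j)}(\bar t-)\in K(z),\qquad
\lim_{t\uparrow\bar t}\dist\Big(\frac{\lambda^{(j)}(t)}{|\lambda^{(j)}(t)|},\,K(z)\Big)=0 .
\end{equation}
Every cluster point $\ell$ of this direction satisfies $\ell^Tf(z,u)=0$ for some $u\in U(z)$, and $\ell^Tf(z,v)\ge0$ for all $v\in U_-(z)$.
\end{enumerate}
\end{thm}

The proof uses two results from the appendices. Exterior multipliers of size one exist on every $[0,T]$ (Proposition~\ref{exist}), and they form a sequentially compact family (Lemma~\ref{compact}). One such multiplier may vanish on most of $[0,T]$. We therefore select one for each of a dense set of horizons, in a compatible way.

\begin{proof}[Proof of Theorem~\ref{main}]
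Let $T^*\in(0,\infty]$ be the first time at which $\bar x$ is critical. Let $\Omega$ be the set of $t\in[0,T^*)$ for which $\bar x(t)$ is not a bottleneck. It is open in $[0,T^*)$ and contains $0$. Let $\DD$ be the set of positive rationals in $\Omega$.

\emph{Step 1: a compatible family.} We construct, for each $t\in\DD$, an exterior multiplier of size one on $[0,t]$, with adjoint $\lambda^t$, such that for all $s<t$ in $\DD$
\begin{equation}\label{coh}
\lambda^t=c_{st}\lambda^s\ \text{ on }[0,s),\qquad\text{for some }c_{st}\in[0,1].
\end{equation}
Consider first a finite subset of $\DD$, and go through it in decreasing order. For its largest element use Proposition~\ref{exist}. For each following element $s$, restrict the last multiplier constructed to $[0,s]$. If the restriction has positive size, normalise it. Otherwise use Proposition~\ref{exist} on $[0,s]$. The resulting family satisfies \eqref{coh}. Now exhaust $\DD$ by finite subsets. By Lemma~\ref{compact} and a diagonal extraction, all the multipliers and all the constants $c_{st}$ converge along a subsequence, and \eqref{coh} persists.

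\emph{Step 2: the intervals.} By Corollary~\ref{ends}(c), $\lambda^t$ is not identically zero. Put $a(t)=\inf\{\tau:\lambda^t(\tau)\ne0\}$. By Corollary~\ref{ends}(b), either $a(t)=0$ or $a(t)\notin\Omega$. In particular $a(t)<t$. Moreover, for $s,t\in\DD$,
\begin{equation}\label{same}
a(t)<s<t\quad\Longrightarrow\quad c_{st}>0\ \text{ and }\ a(s)=a(t).
\end{equation}
Let $a_j$ be the distinct values of $a(\cdot)$, and let $b_j=\sup\{t\in\DD:a(t)=a_j\}$. The intervals $[a_j,b_j)$ are disjoint. Indeed, if $a_j<a_i<b_j$, there are $t,t'\in\DD$, both larger than $a_i$, with $a(t)=a_j$ and $a(t')=a_i$. This contradicts \eqref{same}, whichever of $t,t'$ is larger.

Given $\tau\in\Omega$, choose $t\in\DD$ with $t>\tau$ and $[\tau,t]\subset\Omega$. If $\tau=0$, then $a(t)=0$, and we call this value $a_0$. If $\tau>0$, then $a(t)<\tau<t$, so $\tau$ lies in some $(a_j,b_j)$. Applied to $\tau\in\DD$, together with \eqref{same}, this also shows that the supremum $b_j$ is not attained.

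Fix $j$ and choose $t_1<t_2<\cdots\to b_j$ in $\DD$ with $a(t_i)=a_j$. Set $t_0=0$. By \eqref{coh} and \eqref{same}, we may rescale these multipliers by positive constants so that $\lambda^{t_{i+1}}=\lambda^{t_i}$ on $[0,t_i)$. Using the one with index $t_{i+1}$ on $[t_{i-1},t_i]$, we obtain an exterior multiplier on $[0,b_j)$. Its adjoint $\lambda^{(j)}$ satisfies $a_j=\inf\{t:\lambda^{(j)}(t)\neq0\}$. Near $t=0$ the last assertion of Lemma~\ref{cone} gives $|\dot\lambda^{(0)}|\le C|\lambda^{(0)}|$. Hence $\lambda^{(0)}$ is continuous and nonzero at and near $0$.

\emph{Step 3: the final time.} Let $Z$ be the set of times $t$, in some $(a_j,b_j)$, at which $\lambda^{(j)}(t)=0$ or $\lambda^{(j)}(t-)=0$. In the second case, deleting the atom of $\sigma$ at $t$ gives a multiplier on $[0,t]$ whose adjoint vanishes at $t$.

If $Z=\emptyset$, put $\bar t=T^*$. Otherwise fix $T\in Z$ and take $\delta_0$ from Corollary~\ref{ends}(c). If $j\ne0$ and $t\in Z\cap(a_j,b_j)\cap[0,T]$, then $t\ge a_j+\delta_0$, since otherwise $\lambda^{(j)}$ would vanish on $[0,t)$. So $Z\cap[0,T]$ meets only finitely many of the intervals, and does not accumulate at their left endpoints. Also, $Z$ is relatively closed in each $(a_j,b_j)$, because $\lambda^{(j)}$ is right-continuous with left limits. Thus $Z$ has a least element, which we take as $\bar t$.

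Keep the intervals with $a_j<\bar t$ and replace $b_j$ by $\min\{b_j,\bar t\}$. Then (i) follows from the choice of $\bar t$ and Corollary~\ref{ends}(b), and (ii) from Step~2. For $t<\bar t$ the cone $\Nn(\bar x(t))$ contains a nonzero vector, either by (i) or because $\bar x(t)$ is a noncritical bottleneck. This gives (iii).

If $\bar t<\infty$ and $z$ is not critical, then $\bar t\in Z$, and Corollary~\ref{ends}(a) gives \eqref{final}. In particular $K(z)\ne\{0\}$, so $z\in\Sigma$. By right-continuity, each cluster point $\ell$ is a limit along times at which $\bar u(t)\in U(\bar x(t))$ and \eqref{M} holds. Any $v\in U_-(z)$ belongs to $U_-(\bar x(t))$ for $t$ near $\bar t$. Passing to the limit in \eqref{M} completes (iv).
\end{proof}

In the setting of \cite{EL} the theorem reads as follows.

\begin{cor}\label{classical}
Assume (H1) and (H2). Let $(\bar x,\bar u)$ be admissible with $\bar x(0)\in\DA\cap G_-$, and let $\tilde t\le\infty$ be the first time at which $\bar x$ meets $G_0$. On $[0,\tilde t)$ there are a locally Lipschitz, nowhere vanishing $\lambda$ and a locally bounded $\mu\succeq0$ such that, almost everywhere,
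\begin{gather*}
\dot\lambda=-f_x(\bar x,\bar u)^T\lambda-g_x(\bar x,\bar u)^T\mu,\qquad \mu_i\,g_i(\bar x,\bar u)=0,\\
\min_{v\in U(\bar x)}\lambda^Tf(\bar x,v)=\lambda^Tf(\bar x,\bar u)=0 .
\end{gather*}
If the curve meets no bottleneck, they extend to a multiplier with nowhere vanishing adjoint on all of $[0,\bar t)$, with $\bar t$ as in Theorem~\ref{main}. If moreover $\bar t<\infty$ and $U(z)=\{u^*\}$, then every cluster point of $\lambda(t)/|\lambda(t)|$ as $t\uparrow\bar t$ is a positive multiple of some $\xi\in\partial\tg(z)$, and $\xi^Tf(z,u^*)=0$ for all $\xi\in\partial\tg(z)$.
\end{cor}

\begin{proof}
Bottlenecks lie in $\Sigma=G_0$, so $b_0\ge\tilde t$. If there is no bottleneck, then $b_0=\bar t$, and $z$ is not critical. The rest follows from Lemma~\ref{basic} and the last assertion of Lemma~\ref{cone}.
\end{proof}

\begin{rem}\label{lagr}
If (H2) holds and $f$ is affine in $u$, then \eqref{S} says that $u$ minimises $\lambda^Tf+\mu^Tg$ over $U$. Then \eqref{M} holds for all $v\in U(x)$, also on $G_0$. This minimisation over $U$ is asserted in \cite{EL} whenever $f(x,U)$ is convex, but it can fail in that generality (Section~\ref{ex:trans}).
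\end{rem}

\begin{rem}
Critical points must be excepted in (iv). Replacing a single pure constraint $h$ by $h^3$ leaves $\AAA$ unchanged and makes $K(z)=\{0\}$ on $G_0$.
\end{rem}

\section{A Converse to the Barrier Equation}\label{sec:conv}

A curve integrated backwards from the final condition may leave the barrier at a stopping point \cite{ELstop}, so a converse for general nonlinear systems has to be local. Even a local converse needs a hypothesis (Section~\ref{ex:noconv}). Ours is Robinson's strong second-order condition \cite{Rob}, imposed at one state and for all multipliers, including those with zero adjoint.

Assume (H3). If $(\lambda,\mu)$ satisfies \eqref{S}, there is $\nu\succeq0$ with
\begin{equation}\label{KKT}
\nu^T\gamma(u)=0,\qquad \LL_u(x,u)=0,\qquad\text{where }\LL\triangleq\lambda^Tf+\mu^Tg+\nu^T\gamma .
\end{equation}
Since $\nu^T\gamma_u(u)(u^\circ-u)\le\nu^T\gamma(u^\circ)$, we have $|\nu|\le C(|\lambda|+|\mu|_1)$, locally uniformly in $x$.

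\begin{defn}
A noncritical $z\in\Sigma$ is a \emph{Legendre point} if the following holds. Let $u\in U(z)$, and let $(\lambda,\mu,\nu)$ satisfy \eqref{S}, \eqref{M} and \eqref{KKT} at $(z,u)$, with $(\lambda,\mu)\ne0$, $\lambda\in K(z)$, and $\mu_i=0$ for the pure constraints. Then
\begin{description}
\item[(L1)] $\lambda^Tf(z,v)>0$ for all $v\in U(z)\setminus\{u\}$;
\item[(L2)] $\LL_{uu}(z,u)$ is positive definite on the space of $h\in\RR^m$ such that $\mu_i\frac{\partial g_i}{\partial u}(z,u)h=0$ and $\nu_j\frac{\partial\gamma_j}{\partial u}(u)h=0$ for all $i,j$.
\end{description}
\end{defn}

\begin{rem}
Let $z\in\Sigma$, let $f$ be affine in $u$, and suppose that $f_u(z)^T\xi\ne0$ for all $\xi\in\Xi(z)$. Then $(\mu,\nu)\ne0$ in the definition. Hence $z$ is a Legendre point if the $\gamma_j$, and the $g_i$ that are not pure, have positive definite Hessians in $u$, since $\LL$ is then strongly convex in $u$. It is also one if $m=1$, $U(z)$ is a singleton and the active constraints have nonzero $u$-derivatives. This last case covers the endpoints $\pm(-\frac12,1)$ in the spring examples of \cite{EL}.
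\end{rem}

\begin{thm}\label{conv}
Let an admissible pair $(\bar x,\bar u)$ carry a multiplier on $[0,\bar t]$, $\bar t<\infty$, with $\lambda(0)\ne0$ and $\lambda(\bar t)=0$. The multiplier is not assumed to be exterior.
\begin{enumerate}
\item[(i)] Assume (H3) and let $z$ be a Legendre point. There are $\delta,\rho>0$, depending only on $z$ and the system, such that if $|\bar x(0)-z|\le\delta$ and $\bar t\le\delta$, then the open ball of radius $\rho$ centred at $\bar x(0)+\rho\lambda(0)/|\lambda(0)|$ does not meet $\AAA$.
\item[(ii)] If $f$ is affine and each $g_i$ is convex in $(x,u)$, then $\lambda(0)^T(y-\bar x(0))\le0$ for all $y\in\AAA$.
\end{enumerate}
In both cases $\bar x(0)\in\DA$.
\end{thm}

Part (ii) is Mangasarian's classical argument \cite{Man}. Part (i) uses a quadratic verification function, as in the Riccati theory for regular mixed constraints \cite{Zeidan}. The difficulty here is that $\lambda$ may tend to zero while $|\mu|_1/|\lambda|$ is not integrable. We combine \eqref{cone1} with the following inequality, which is homogeneous in $(\lambda,\mu)$. Write
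\[
\mathcal E\triangleq\lambda^T\big(f(x',u')-f(x,u)\big)-\big(\lambda^Tf_x(x,u)+\mu^Tg_x(x,u)\big)(x'-x).
\]

\begin{lem}\label{excess}
Assume (H3) and let $z$ be a Legendre point. There is $\ee>0$ such that
\begin{equation}\label{E}
\mathcal E\ge\ee|\lambda|\,|u'-u|^2-\ee^{-1}\big(|\lambda|+|\mu|_1\big)|x'-x|^2
\end{equation}
whenever $x,x'$ are within $\ee$ of $z$, $u\in U(x)$, $u'\in U(x')$, $(\lambda,\mu)$ satisfies \eqref{S} and \eqref{M} at $(x,u)$, and $\dist(\lambda,K(z))\le\ee|\lambda|$.
\end{lem}

\begin{proof}
A pure constraint with $\mu_i>0$ has $g_i(x')\le0=g_i(x)$, so it contributes at least $-C\mu_i|x'-x|^2$ to $\mathcal E$. Setting this $\mu_i$ to zero preserves \eqref{S}. We may therefore assume that $\mu_i=0$ for the pure constraints.

Suppose that \eqref{E} fails for $\ee=1/k$, for data indexed by $k$ and normalised by $|\lambda_k|+|\mu_k|_1=1$. Choose $\nu_k$ as in \eqref{KKT}, and write $\kappa_k=(\mu_k,\nu_k)$ and $c=(g,\gamma)$. Along a subsequence, $(u_k,u_k',\lambda_k,\kappa_k)\to(u,u',\lambda,\kappa)$ with $u'\in U(z)$, and $(u,\lambda,\kappa)$ is as in the definition of a Legendre point. We have
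\begin{equation}\label{fail}
\mathcal E_k<k^{-1}|u_k'-u_k|^2-k|x_k'-x_k|^2 .
\end{equation}
Since $\mathcal E_k\to\lambda^Tf(z,u')$, (L1) gives $u'=u$. Thus $d_k=(x_k'-x_k,u_k'-u_k)$ tends to $0$, and $d_k\ne0$ by \eqref{fail}. Taylor's formula, complementarity and \eqref{KKT} yield
\[
\mathcal E_k=\tfrac12d_k^T\LL''(z,u)d_k+o(|d_k|^2)+\sum_i\kappa_{k,i}\,|c_i(x_k',u_k')|,
\]
where $\LL$ is formed with the limit multipliers. Comparison with \eqref{fail} shows that $|x_k'-x_k|=o(|d_k|)$. Along a subsequence, $d_k/|d_k|\to(0,h)$ with $|h|=1$. The same comparison gives $h^T\LL_{uu}(z,u)h\le0$ and $\kappa_{k,i}|c_i(x_k',u_k')|=O(|d_k|^2)$. If $\kappa_i>0$, then $c_i(x_k,u_k)=0$ for large $k$, and so $\frac{\partial c_i}{\partial u}(z,u)h=0$. This contradicts (L2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{conv}]
Let $(x,u)$ be an admissible pair issued from $y$, and set $\Delta=x-\bar x$ and $w=u-\bar u$. By \eqref{adj}, as measures on $(0,\bar t]$,
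\begin{equation}\label{parts}
d(\lambda^T\Delta)=\mathcal E\,dt-\xi^T\Delta\,d\sigma,
\end{equation}
where $\mathcal E$ is evaluated with $(\bar x,\bar u)$ as base point and $(x,u)$ as primed point.

(i) Take $\ee$ from Lemma~\ref{excess} and $L$ from Lemma~\ref{cone}. Let $B$ be a Lipschitz constant of $f$ on $\{|x-z|\le\ee\}\times U$, and put
\[
Q=(1+\ee^{-1})L,\qquad A=2QB+Q^2B^2/\ee .
\]
Choose $\delta\le1$ with $A\delta\le1$, so small that both lemmas apply, with this $\ee$, to all admissible arcs of duration at most $\delta$ that start within $2\delta$ of $z$. Assume $|y-\bar x(0)|\le\delta$. Define
\[
d\beta=(|\lambda|+|\mu|_1)\,dt+d\sigma,\qquad q(t)=\ee^{-1}\beta((t,\bar t])+A\int_t^{\bar t}|\lambda| .
\]
Since $\lambda(\bar t)=0$, Lemma~\ref{cone} on $[t,\bar t]$ gives
\[
q(t)\le Q|\lambda(t)|,\qquad \dist(\lambda(t),K(z))\le\ee|\lambda(t)| .
\]
So \eqref{E} applies for a.e.\ $t$. Applied to the pairs $(0,\alpha)$ that define $\Xi(\bar x(t))$, with $x'=x(t)\in G$, it also gives $\xi^T\Delta(t)\le\ee^{-1}|\Delta(t)|^2$ for all $t$ and all $\xi\in\Xi(\bar x(t))$. Hence
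\[
d(\lambda^T\Delta)\ge\ee|\lambda||w|^2dt-\ee^{-1}|\Delta|^2d\beta .
\]
On the other hand,
\[
2q\,\Delta^T\dot\Delta\le2QB|\lambda|\big(|\Delta|^2+|\Delta||w|\big)\le\ee|\lambda||w|^2+A|\lambda||\Delta|^2,
\]
so that $d(q|\Delta|^2)\le\ee|\lambda||w|^2dt-\ee^{-1}|\Delta|^2d\beta$. Therefore $\lambda^T\Delta-q|\Delta|^2$ is nondecreasing. It vanishes at $\bar t$, and so
\[
\lambda(0)^T(y-\bar x(0))\le Q|\lambda(0)|\,|y-\bar x(0)|^2 .
\]
This proves (i) with $\rho=\frac12\min\{\delta,1/Q\}$.

(ii) Suppose that $(\lambda,\mu)$ satisfies \eqref{S} at $(x,u)$. For any $x'$ and any $u'\in U$, \eqref{S} and convexity give
\begin{equation}\label{cvx}
\mathcal E\ge-\mu^T\big(g_x(x,u)(x'-x)+g_u(x,u)(u'-u)\big)\ge-\mu^Tg(x',u').
\end{equation}
Taking $\lambda=0$, we deduce that
\begin{equation}\label{cvx2}
\xi^T(x'-x)\le\tg(x')\qquad\forall x'\in\RR^n,\ \forall\xi\in\Xi(x).
\end{equation}
By \eqref{parts}, \eqref{cvx} and \eqref{cvx2}, $\lambda^T\Delta$ is nondecreasing. It vanishes at $\bar t$, which proves (ii).
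\end{proof}

\begin{cor}\label{iff}
Let $(\bar x,\bar u)$ be admissible, with $\bar x(0)\notin\Sigma$ and $\bar x(T)\in\Int(\AAA)$ for some $T>0$. Assume one of the following:
\begin{enumerate}
\item[(a)] (H3) holds, $z$ is a Legendre point, $|\bar x(0)-z|\le\delta$ and $T\le\delta$, with $\delta$ as chosen above;
\item[(b)] $f$ is affine and each $g_i$ is convex in $(x,u)$.
\end{enumerate}
Then $\bar x(0)\in\DAM$ if, and only if, there is a multiplier on $[0,T]$ with $\lambda(0)\ne0$ and $\lambda(T)=0$.
\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{conv}. For necessity in case (a), the multiplier of Proposition~\ref{exist} has $\lambda(T)\in\Nn(\bar x(T))=\{0\}$. Its size is one, so $\lambda(0)\ne0$ by \eqref{cone1}.

In case (b) there is no bottleneck. Indeed, let $x\in\AAA$ and $\xi\in\Xi(x)$. Since $\tg(\bar x(0))<0$, \eqref{cvx2} gives $\xi\ne0$. The set $\AAA$ is convex, so $e=\bar x(T)-x$ belongs to $\TT(x)$. Applying \eqref{cvx2} near $\bar x(T)$ gives $\xi^Te<0$. Theorem~\ref{main} therefore provides a single multiplier, with $\bar t\le T$ and $\lambda(\bar t)=0$. Extend it by zero.
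\end{proof}

\section{Examples}\label{sec:ex}

In all the examples $U=[-1,1]$. The first three satisfy the smoothness, growth and convexity assumptions of \cite{EL}. In each of them, before reaching $G_0$, the barrier curve lies in $\cl(\Int(\AAA))$, its control is continuous, and exactly one constraint is active, with nonzero $u$-derivative.

\subsection{A Vanishing Adjoint}\label{ex:fold}

Consider
\[
\dot x_1=1,\qquad\dot x_2=x_1+u,\qquad g_1=u^2-x_2\le0,
\]
for which $\tg=-x_2$. Starting from $(-1,\frac14)$, follow the parabola $x_2=x_1^2/4$ with $u=-x_1/2$ up to the origin, and then take $u=0$. This pair is admissible. Along the parabola, a multiplier must satisfy
\begin{equation}\label{exeq}
\dot\lambda_1=-\lambda_2,\qquad\dot\lambda_2=\mu_1,\qquad\lambda_2+2\mu_1u=0,\qquad\lambda_1+\lambda_2(x_1+u)=0 .
\end{equation}
Up to a factor, the only solution is $\lambda=(-x_1^2/2,\,x_1)$, $\mu_1=1$. By Theorem~\ref{conv}(ii) the parabola is a barrier curve. At the origin the direction of $\lambda$ tends to $D\tg=(0,-1)$, but $\lambda$ itself tends to zero. No adjoint satisfies the condition $\lambda(\bar t)^T=D\tg(z)$ of \cite{EL}.

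\begin{rem}
This behaviour is typical. In Theorem~\ref{main}(iv), assume (H2), (H3), $p=1$ and $U(z)=\{u^*\}\subset\Int(U)$, with $g_{uu}$ positive definite and $g_xf_u\ne0$ at $(z,u^*)$. Put $s(t)=-\tg(\bar x(t))$. The minimiser $u_x$ of $g(x,\cdot)$ is $C^1$ near $z$, and $|\bar u-u_{\bar x}|\le C\sqrt s$. By Lemma~\ref{basic}, $|\dot s|\le C(\bar t-t+\sqrt s)$. Integrating and taking the maximum over $[t,\bar t]$ gives $s=O((\bar t-t)^2)$, whence $|g_u(\bar x,\bar u)|=O(\bar t-t)$. Since $\mu|g_u|=|f_u^T\lambda|$ and $\mu$ is integrable, \eqref{final} forces $\lambda(\bar t-)=0$. The integrability of $1/|g_u|$ plays a similar role in \cite{BC}.
\end{rem}

\subsection{A Bottleneck}

Add to the previous example the constraint $g_2=x_2-x_1^2/4-(x_1-1)^2\le0$. Starting from $(-\frac12,\frac14)$, take
\[
u=x_1,\ \ x_2=x_1^2\quad(x_1\le0),\qquad u=-x_1/2,\ \ x_2=x_1^2/4\quad(0\le x_1\le2),
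\]
and then $u=-1$. This pair is admissible.

Points above the curve with $-\frac12\le x_1\le1$ are not admissible. Indeed, $u\ge-\sqrt{x_2}$ on any feasible curve. Where $x_1<0$ and $d=x_2-x_1^2>0$, this gives $\dot d\ge-d/(2|x_1|)$, so $d\ge c|x_1|^{1/2}$ with $c>0$. As $x_2$ is Lipschitz, it is positive when $x_1=0$. Where $x_1>0$ and $e=x_2-x_1^2/4>0$, we have $\dot e\ge-e/x_1$. Hence $g_2=e>0$ when $x_1=1$. On the other hand, the parabolas $x_2=cx_1^2$, $\frac14\le c\le1$, lead feasibly to the origin. So the first arc lies in $\DAM\cap\cl(\Int(\AAA))$.

On that arc, \eqref{exeq} forces $\lambda=(2|x_1|^{1/2},|x_1|^{-1/2})$, up to a positive factor. This adjoint blows up at the origin, in the direction of $-D\tg$. No multiplier with $\lambda(0)\neq0$ passes the origin, so a restart is necessary. The second adjoint is $(-x_1^2/2,\,x_1)$ for $0\le x_1<1$. It starts from zero in the direction of $-D\tg$, and ends at $z=(1,\frac14)$ with the value $(-\frac12,1)=Dg_2(z)$. Thus the final condition holds at the second contact with $G_0$, and fails at the first.

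\subsection{A Transversal Barrier}\label{ex:trans}

Let $\phi(u)=1+u-\frac14(u+\frac12)^2$, which is increasing on $U$, and consider
\[
\dot x_1=1,\qquad\dot x_2=\phi(u),\qquad g_1=x_2\le0,\qquad g_2=x_2+x_1u\le0 .
\]
Here $\tg=x_2$. The ray $x_2=x_1/2$, $x_1<0$, and the points below it are admissible: take $u=-\frac12$ while $x_1<0$, and $u=-1$ afterwards. Above the ray, $g_2\le0$ forces $u>-\frac12$. Then $x_2-x_1/2$ increases, and $g_1>0$ by the time $x_1=0$. So the ray is a barrier curve, and it is transversal to $G_0$.

Its multiplier is $\lambda=|x_1|(-\frac12,1)$, $\mu=(0,1)$. The vector $(-\frac12,1)$ belongs to $\Xi(0)=[-1,1]\times\{1\}$, whereas $\partial\tg(0)=\{(0,1)\}$. Hence $\Xi$ cannot in general be replaced by $\partial\tg$ in \eqref{final}. Moreover, $\lambda^Tf+\mu^Tg$ is strictly concave in $u$, so it is not minimised at $u=-\frac12$ (see Remark~\ref{lagr}).

\subsection{An Isolated Trajectory}

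For $\dot x_1=2+u$, $\dot x_2=x_2$ and $g=x_2^2+2u^2-1$, the admissible set is the line $x_2=0$. It has empty interior and does not meet $G_0$. Theorem~\ref{main} holds with $\bar t=\infty$ and $\lambda=(0,e^{-t})$. Thus the isolated trajectories asked about in \cite{EL} exist, and the case $\bar t=\infty$ cannot be omitted.

\subsection{Failure of the Converse}\label{ex:noconv}

Let $\dot x_1=u$, $\dot x_2=-x_1^2-x_3$, $\dot x_3=1$ and $g=x_2$. The admissible curve $x_1=0$, $x_2=-x_3^2/2$ carries the adjoint $\lambda=(0,1,x_3)$ for $x_3<0$. A unit atom of $\sigma$ at the origin brings it to zero. However, from the point of this curve with $x_3=-\tau<0$, the control $u=1$ gives $x_2(t)=-(t-\tau)^2/2-t^3/3<0$. Since $\dot x_2\le0$ once $x_3\ge0$, this control is admissible from all nearby points. So the point is interior to $\AAA$, however small $\tau$ is. The Legendre condition cannot simply be dropped from Theorem~\ref{conv}(i).

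\section{Conclusion}\label{sec:concl}

Up to critical points of the constraints, the barrier equation of \cite{EL} holds without a rank assumption, for measurable controls and for isolated trajectories, once two changes are made. The final condition must be imposed on the direction of the adjoint, with $\Xi$ in place of $\partial\tg$, and the adjoint must be allowed to restart at bottlenecks. For admissible curves with a single adjoint ending in finite time, the equation is also sufficient on short arcs near Legendre points, and on arcs of any length for affine dynamics with jointly convex constraints.

Theorem~\ref{main} gives no equation at the bottleneck times outside its intervals, and no condition at infinity when $\bar t=\infty$. Theorem~\ref{conv}(i) does not locate the point at which a long backward solution leaves the barrier. We have not addressed these questions.

\appendix

\section{Compactness of Multipliers}\label{app:comp}

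We use the biting lemma, in the way it is used in \cite{DO}. It states that every bounded sequence in $L^1(0,T)$ has a subsequence $\mu_k$ for which there are sets $E_k$, with $\meas(E_k)\to0$, such that the functions $\mu_k\mathbf 1_{[0,T]\setminus E_k}$ are uniformly integrable.

\begin{lem}\label{compact}
Let $(\bar x,\bar u)$ be admissible with $\bar x(0)\notin\Sigma$, and let $\ee_k>0$ tend to $0$. On $[0,T]$, let $x_k\to\bar x$ uniformly, and let $u_k\to\bar u$ and $\theta_k\to1$ a.e., where these functions are measurable, $u_k(t)\in U$ and $\theta_k(t)\in[\frac12,\frac32]$. Let $(\lambda_k,\mu_k,\sigma_k,\xi_k)$ have bounded sizes, with $\mu_k\succeq0$, $\sigma_k\ge0$ and $\xi_k(t)\in\Xi(\bar x(t))$ $\sigma_k$-a.e. With the data evaluated at $(x_k,u_k)$, assume that:
\begin{enumerate}
\item[(a)] \eqref{adj} holds with $\theta_kf_x$ in place of $f_x$;
\item[(b)] $\mu_{k,i}\,g_i\ge0$ a.e.\ for each $i$, and $\int_0^T|\mu_k|_1\max_ig_i^+\le\ee_k$;
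\item[(c)] $(\theta_k\lambda_k^Tf_u+\mu_k^Tg_u)(v-u_k)\ge-\ee_k$ for all $v\in U$, a.e.;
\item[(d)] for a.e.\ $t$, $\lambda_k^Tf\to0$, and $\liminf_k\lambda_k^Tf(x_k,v)\ge0$ for all $v\in U_-(\bar x(t))$.
\end{enumerate}
Then, along a subsequence, $\lambda_k$ converges everywhere to a function $\hat\lambda$ of bounded variation. There is a multiplier along $(\bar x,\bar u)$ whose size is the limit of the sizes, and whose adjoint satisfies $\lambda(t)=\hat\lambda(t+)$ for $t<T$ and $\lambda(T)=\hat\lambda(T)$.

This applies in particular to any sequence of exterior multipliers of size one along $(\bar x,\bar u)$, and the limit is then exterior.
\end{lem}

\begin{proof}
We pass to subsequences freely. By (a) and Gronwall's lemma, the $\lambda_k$ are bounded, uniformly and in variation. Helly's theorem gives $\hat\lambda$. By the biting lemma and the Dunford--Pettis theorem, $\mu_k\mathbf 1_{[0,T]\setminus E_k}$ converges weakly in $L^1$ to some $\mu\succeq0$. Weak convergence in $L^1$ is preserved under multiplication by uniformly bounded functions that converge in measure. Multiplying the pointwise inequalities in (b) and (c) by $\mathbf 1_{[0,T]\setminus E_k}$, and using a countable dense set of $v$, we find that $(\hat\lambda,\mu)$ satisfies \eqref{S} a.e. By (d), $\hat\lambda$ satisfies \eqref{M} a.e.

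Choose $R_k\to\infty$ with $R_k\meas(E_k)\to0$. Let $E_k'$ be the part of $E_k$ where $|\mu_k|_1>R_k$, $\max_ig_i\le\sqrt{\ee_k}$, and the pointwise inequalities in (b) and (c) hold. By (b), $\int_{E_k\setminus E_k'}|\mu_k|_1\to0$. Put $\alpha_k=\mu_k/|\mu_k|_1$ on $E_k'$. If $t_k\in E_k'$, every cluster point $(t,u,\alpha)$ of $(t_k,u_k(t_k),\alpha_k(t_k))$ has $u\in U(\bar x(t))$, and $(0,\alpha)$ satisfies \eqref{S} at $(\bar x(t),u)$.

Let $\pi_k$ be the sum of the image of $\mathbf 1_{E_k'}|\mu_k|_1dt$ under $t\mapsto(t,g_x^T\alpha_k)$ and the image of $\sigma_k$ under $t\mapsto(t,\xi_k(t))$. These measures have bounded mass and are supported in a fixed compact subset of $[0,T]\times\RR^n$, so they converge weakly-$*$ to some $\pi$. By the previous paragraph, $\pi$ is carried by the compact graph of $t\mapsto\Xi(\bar x(t))$. Let $\sigma$ be its first marginal, and let $\xi(t)$ be the barycentre of its conditional measure at $t$. By convexity $\xi(t)\in\Xi(\bar x(t))$ $\sigma$-a.e., and $\sigma(\{0\})=0$ because $\Xi(\bar x(0))=\emptyset$.

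Passing to the limit in (a) gives \eqref{adj} for $\hat\lambda$, with $s=0$, whenever $t=T$ or $t$ is not an atom of $\sigma$. Hence $\lambda$ satisfies \eqref{adj} everywhere, and it equals $\hat\lambda$ at $0$ and almost everywhere. No mass has been lost, so the sizes converge as claimed. The last assertion holds because the graph of $\Nn$ is relatively closed.
\end{proof}

\section{Minimum Principle on a Finite Horizon}\label{app:mp}

We use Ekeland's principle \cite{Ek} in the following form. If $J\ge0$ is lower semicontinuous on a complete metric space, $J(w_0)<\infty$ and $\ee>0$, then some $w_1$ minimises $J+\ee d(\cdot,w_1)$ and satisfies $J(w_1)+\ee d(w_1,w_0)\le J(w_0)$. Its application to boundary trajectories follows Clarke \cite{Clarke}. Adding perturbations of the state in order to identify the adjoint as a normal is an idea of Clarke and Vinter \cite{CV}. The change of time, which makes the Hamiltonian vanish, is classical.

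\begin{pr}\label{exist}
Assume (H1). If $(\bar x,\bar u)$ is admissible and $\bar x(0)\in\DAM$, then for every $T\in(0,\infty)$ there is an exterior multiplier of size one on $[0,T]$.
\end{pr}

\begin{proof}
Multiply $f$ by a smooth compactly supported function of $x$ that equals $1$ within distance $2$ of $\bar x([0,T])$. Enumerate the pairs $(t_j,e_j)$ with $t_j\in(\QQ\cap(0,T))\cup\{T\}$ and $e_j\in\QQ^n\cap\TT(\bar x(t_j))$. If there are none, omit the variable $s$ below. In Steps 1--3 an integer $k\ge1$ is fixed.

\emph{Step 1: perturbations.} Let $W$ be the set of $w=(u,\theta,s)$, where $u:[0,T]\to U$ and $\theta:[0,T]\to[\frac12,\frac32]$ are measurable and $s\in[0,1]^k$. It is complete for the metric
\[
d(w,w')=\|u-u'\|_{L^1}+\|\theta-\theta'\|_{L^1}+|s-s'|_1 .
\]
Define $x_w$ backwards from $T$ by
\[
x_w(t)=\bar x(T)-\int_t^T\theta f(x_w,u)\,d\tau+\sum_{j\le k,\ t_j>t}s_je_j .
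\]
The map $w\mapsto x_w$ is bounded and Lipschitz for the uniform norm, and $\bar w=(\bar u,1,0)$ gives $\bar x$. There is $\ee=\ee_k\in(0,\frac1{3k}]$ such that $d(w,\bar w)\le2\ee$ implies $\sup|x_w-\bar x|\le1/k$ and
\begin{equation}\label{back}
g(x_w,u)\preceq0\ \text{ a.e.}\quad\Longrightarrow\quad x_w(0)\in\AAA .
\end{equation}
To see \eqref{back}, go backwards from $x_w(T)=\bar x(T)\in\AAA$. Each small jump $s_je_j$ preserves membership in $\AAA$, because $e_j$ is hypertangent. Between jumps, $x_w$ is a feasible arc up to a change of time.

Choose $y\notin\AAA$ with $|y-\bar x(0)|\le\ee^2$, and put
\begin{gather*}
\varrho(w,r)=\big(|x_w(0)-y|^2+r^2\big)^{1/2},\qquad V(w)=\esup_{[0,T]}\,\max_ig_i(x_w,u)^+,\\
J(w)=\varrho(w,V(w)).
\end{gather*}
The function $J$ is lower semicontinuous and $J(\bar w)\le\ee^2$. Ekeland's principle gives $\hat w$ minimising $J+\ee d(\cdot,\hat w)$, with $d(\hat w,\bar w)\le\ee$ and $\hat J\triangleq J(\hat w)\le\ee^2$. By \eqref{back}, $\hat J>0$.

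\emph{Step 2: smoothing.} For an integer $N$ and $(w,r)\in W\times\RR_+$, let
\[
P(x,v,r)=N\sum_i\big((g_i(x,v)-r)^+\big)^2,\qquad\Phi(w,r)=\varrho(w,r)+\int_0^TP(x_w,u,r)\,dt .
\]
Apply Ekeland's principle to $\Phi+2\ee d(\cdot,\hat w)$, starting from $(\hat w,V(\hat w))$. We obtain $(w_N,r_N)$ such that
\begin{equation}\label{level}
\Phi(w_N,r_N)+2\ee d(w_N,\hat w)\le\hat J
\end{equation}
and, by the triangle inequality,
\begin{equation}\label{opt}
(w_N,r_N)\ \text{ minimises }\ \Phi(w,r)+3\ee d(w,w_N)+\ee|r-r_N| .
\end{equation}

We claim that $w_N\to\hat w$ and $\varrho(w_N,r_N)\to\hat J$ as $N\to\infty$. By \eqref{level}, the set $F_N$ where $\max_ig_i(x_{w_N},u_N)>r_N+N^{-1/4}$ has measure at most $\hat JN^{-1/2}$. For large $N$, partition $[0,T]$ into intervals longer than $\meas(F_N)$, with mesh tending to zero and with $t_1,\dots,t_k$ among the nodes. In each interval pick an interior time $t'\notin F_N$, and replace $u_N$ by $u_N(t')$ on the part of $F_N$ in that interval. The resulting $w_N'$ satisfies $d(w_N',w_N)\to0$. Since the curves $x_w$ are uniformly Lipschitz between jumps, $V(w_N')\le r_N+o(1)$. Hence
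\[
\hat J\le J(w_N')+\ee d(w_N',\hat w)\le\varrho(w_N,r_N)+\ee d(w_N,\hat w)+o(1).
\]
Comparison with \eqref{level} proves the claim.

Fix $N$ so that $d(w_N,\hat w)\le\ee$ and $\varrho_k\triangleq\varrho(w_N,r_N)>0$. Denote the corresponding objects by $u_k,\theta_k,r_k,x_k$. Since $d(w_N,\bar w)\le2\ee<1$, we have $\sup|x_k-\bar x|\le1/k$, and each $s_j$ can be increased.

\emph{Step 3: first-order conditions.} With the data evaluated at $(x_k,u_k)$, define
\[
\mu_{k,i}=2N(g_i-r_k)^+,\qquad\dot\lambda_k=-\theta_kf_x^T\lambda_k-g_x^T\mu_k,\qquad\lambda_k(0)=\frac{y-x_k(0)}{\varrho_k}.
\]
Let $\chi$ solve $\dot\chi=\theta_kf_x\chi$ on $[0,\tau]$, with $\chi(\tau)=h$. Then $\frac d{dt}(\lambda_k^T\chi)=-\mu_k^Tg_x\chi$. So a displacement $h$ of the state just before $\tau$ changes $\Phi$, to first order, by
\[
-\lambda_k(0)^T\chi(0)+\int_0^\tau\mu_k^Tg_x\chi\,dt=-\lambda_k(\tau)^Th .
\]
Increasing $s_j$ in \eqref{opt} therefore gives
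\begin{equation}\label{normal}
\lambda_k(t_j)^Te_j\le3\ee,\qquad j\le k .
\end{equation}
Needle variations of $(u_k,\theta_k)$ at Lebesgue points give, for a.e.\ $t$ and all $(v,\vartheta)\in U\times[\frac12,\frac32]$,
\begin{multline}\label{needle}
\lambda_k^T\big(\vartheta f(x_k,v)-\theta_kf(x_k,u_k)\big)+P(x_k,v,r_k)-P(x_k,u_k,r_k)\\
\ge-3\ee\big(|v-u_k|+|\vartheta-\theta_k|\big).
\end{multline}
Varying $r$ gives $\big|\int_0^T|\mu_k|_1-r_k/\varrho_k\big|\le\ee$. (If $r_k=0$, increasing $r$ is enough.) Thus the size $|\lambda_k(0)|+\int_0^T|\mu_k|_1$ lies in $[1-\ee,\sqrt2+\ee]$.

\emph{Step 4: the limit $k\to\infty$.} Along a subsequence, $u_k\to\bar u$ and $\theta_k\to1$ a.e. We check the hypotheses of Lemma~\ref{compact}, with $\sigma_k=0$ and with a constant multiple of $\ee_k$ in place of $\ee_k$. Condition (a) holds by construction. For (b), $\mu_{k,i}>0$ implies $g_i>r_k\ge0$, and by \eqref{level}
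\[
\int_0^T|\mu_k|_1\max_ig_i^+\le r_k\int_0^T|\mu_k|_1+2p\int_0^TP\le(2+2p)\ee_k^2 .
\]
For (c), take $\vartheta=\theta_k$ in \eqref{needle} and differentiate along the segment from $u_k$ to $v$. For (d), fix $t$ outside a null set and take $k$ large. Then $\theta_k(t)\in(\frac12,\frac32)$, so \eqref{needle} with $v=u_k$ gives $|\lambda_k^Tf|\le3\ee_k$. If $v\in U_-(\bar x(t))$, then for large $k$ only pure constraints contribute to $P(x_k,v,r_k)$, which is therefore at most $P(x_k,u_k,r_k)$. Now \eqref{needle} with $\vartheta=\theta_k$ gives the rest of (d).

Lemma~\ref{compact} provides a multiplier of size at least one, and $\hat\lambda(t_j)^Te_j\le0$ for all $j$ by \eqref{normal}. A rational $e\in\TT(\bar x(t))$ belongs to $\TT(\bar x(t'))$ for all $t'$ near $t$. Since $\lambda(t)=\hat\lambda(t+)$ for $t<T$ and $\lambda(T)=\hat\lambda(T)$, we get $\lambda(t)^Te\le0$. Rational vectors are dense in the open set $\TT(\bar x(t))$, so the multiplier is exterior. It remains to normalise it.
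\end{proof}

\end{document}
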